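# On Uniform Improvement of the DEA Frontier Estimator by the Naive Bootstrap

Claude

*Autonomous unpublished manuscript*

## Abstract

The data envelopment analysis (DEA) estimator of a monotone concave frontier is biased downwards. We ask whether some bias correction lowers its mean squared error for all such frontiers at once. We consider one output, $d$ inputs and a fixed interior point, and show that the naive bootstrap, although inconsistent, has this property. In the Poisson boundary model it strictly improves on DEA at every intensity and every continuous monotone concave frontier, and four resamples suffice. For i.i.d. data whose density is bounded away from zero and infinity along the frontier, and uniformly continuous there in the output direction, the same holds beyond a sample size that does not depend on the shape of the frontier. Consistent corrections cannot share this property. If a correction is consistent for the asymptotic bias at one uniform distribution under a smooth curved frontier, then its worst-case risk relative to DEA tends to infinity. Finally, for uniform distributions and the centre of the input cube, the naive bootstrap guarantees an asymptotic relative gain of order $1/d$, and no estimator can guarantee more than order $(\log d)/d$.

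*AMS subject classification.* Primary 62G05; secondary 62G09, 62C15, 60D05.

*Key words.* Admissibility, bias correction, bootstrap, data envelopment analysis, frontier function, log-concavity.

## 1 Introduction

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent observations on firms that turn inputs $X_i\in I=[0,1]^d$ into an output $Y_i$. Their common density $f$ vanishes outside
$$\Psi=\{(x,y)\mid x\in I,\ 0\le y\le g(x)\},$$
where the frontier $g$ is concave and nondecreasing in each input. The target is $g(x_0)$ for a fixed $x_0\in(0,1)^d$. The DEA estimator, which goes back to Farrell (1957), is
$$\hat g(x_0)=\sup\Big\{\sum\gamma_iY_i\ \Big|\ \sum\gamma_iX_i\le x_0,\ \sum\gamma_i=1,\ \gamma_i\ge0\Big\}.\tag{1.1}$$
Inequalities between vectors are read coordinatewise, and $\hat g(x_0)=0$ if no weights are admissible.

For $d=1$ and $g''(x_0)<0$, Gijbels, Mammen, Park and Simar (1999) found the limit law of $n^{2/3}(\hat g(x_0)-g(x_0))$. They removed its mean by plugging in consistent estimates of the curvature and of the density. This reduces the asymptotic mean squared error to about 24% of that of DEA. In their Remark 2 they also examined the naive bootstrap, which draws with replacement from the data. They set it aside because it is inconsistent: a resample reproduces $\hat g(x_0)$ with a probability that does not vanish.

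Their comparison holds the frontier fixed, smooth and curved while $n$ grows. A user of DEA assumes only monotonicity and concavity. It is therefore natural to ask whether any correction is better than no correction for all frontiers with these two properties. We show that the naive bootstrap is such a correction, and that no consistent correction can be one. We also determine, up to a logarithmic factor, how the largest possible uniform gain depends on $d$.

Later work has extended the asymptotic approach in several directions. Limit laws with several inputs, and consistent ways of simulating them, are given by Jeong and Park (2006), Kneip, Simar and Wilson (2008) and Park, Jeong and Simar (2010). Other corrections appear in Hall and Park (2002) and Kneip, Simar and Wilson (2015). All of these results assume a smooth frontier. Simar and Wilson (2000) warn that bias correction may raise the mean squared error, and offer a rule of thumb. Baldin and Reiß (2016) and Reiß and Selk (2017) obtain finite sample optimality in Poisson models, but for volumes and integrals rather than for the frontier at a point. We know of no earlier estimator shown to improve on $\hat g(x_0)$ uniformly over monotone concave frontiers, even for $d=1$.

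Two results are closer in spirit. Without inputs the problem is that of estimating an endpoint, and our estimator is then the one studied by Cooke (1979). Ma and Ying (2022) give conditions under which bootstrap correction lowers the mean squared error of a smooth function of a sample mean. Their proof uses Taylor expansions, which are not available here. Ours rests on the observation that the DEA error is a concave function of the inefficiencies. This lets us apply a theorem of Ball (1988) on log-concave functions and a comparison of couplings of the kind studied by Tchen (1980). Our negative results are two-point arguments in the tradition of Brown and Low (1996), and the conflict between consistency and uniform risk resembles that in Leeb and Pötscher (2008).

The results are stated in Section 2. Section 3 compares our bounds with exact risks in an example, and Section 4 gives the proofs.

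## 2 The Main Results

### 2.1 The naive bootstrap correction

Let $\hat g_1^*,\ldots,\hat g_B^*$ be the DEA estimators computed from $B$ conditionally independent resamples, and put
$$T=\hat g(x_0)-\frac1B\sum_{b=1}^B\hat g_b^*(x_0),\qquad \bar g(x_0)=\hat g(x_0)+T.$$
We allow $B=\infty$, in which case the average is the conditional expectation given the data. Write
$$D=g(x_0)-\hat g(x_0),\qquad D'=g(x_0)-\hat g^*_1(x_0),$$
and let $\|\cdot\|$ be the $L^2$ norm of a random variable. The risk of an estimator $\check g$ relative to DEA is
$$\rho_n(\check g,P)=\frac{E_P\{\check g(x_0)-g(x_0)\}^2}{E_P\{\hat g(x_0)-g(x_0)\}^2}.$$

We begin with the Poisson boundary model, the standard idealization of data near a frontier; see Reiß and Selk (2017). One observes a Poisson process on $I\times\mathbb R$ with intensity
$$n\,1\{y\le g(x)\}\,\mu(dx)\,dy,\tag{2.1}$$
and the weights in (1.1) have finite support. We assume that $g$ is continuous, concave and nondecreasing on $I$, and call this (C1). The measure $\mu$ is finite, satisfies $\mu\{x\mid x<x_0\}>0$, and need not be known.

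A resample retains each observation independently with probability $p\in(0,1)$. In this model the naive bootstrap repeats each observation a Poisson(1) number of times. Since repetitions do not affect DEA, it corresponds to $p=1-e^{-1}$.

**Theorem 1** *In model (2.1), assume (C1). For all $n>0$, $d\ge1$, $p\in(0,1)$ and $1\le B\le\infty$,*
$$ET^2\le\frac{1+1/B}{p}\,E(DT)\tag{2.2}$$
*and*
$$E(DT)\ge\tfrac12\|D\|\,(\|D'\|-\|D\|)>0.\tag{2.3}$$
*If $\mu$ has a density $\phi$ on $I$ with $\sup\phi\le\kappa\inf\phi$, then also*
$$\frac{\|D'\|}{\|D\|}-1\ge\frac{1-p^2}{\kappa^2-p^2}\,\big(p^{-1/(d+1)}-1\big).\tag{2.4}$$

The mean squared error of $\hat g(x_0)+cT$ is $ED^2-2cE(DT)+c^2ET^2$. By Theorem 1 it is smaller than $ED^2$ whenever $0<c<2p/(1+1/B)$. Since $2(1-e^{-1})>5/4$, we obtain the following.

**Corollary 1** *In model (2.1), assume (C1), and let $p=1-e^{-1}$ and $B\ge4$. Then $\bar g(x_0)$ has strictly smaller mean squared error than $\hat g(x_0)$, so that the DEA estimator is inadmissible. Under the condition for (2.4), the ratio of the two errors is at most $1-\delta$, where*
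$$\delta=\Big(1-\frac{1+1/B}{2p}\Big)\frac{1-p^2}{\kappa^2-p^2}\big(p^{-1/(d+1)}-1\big)>0.\tag{2.5}$$

We now return to i.i.d. data, with resamples of size $n$ drawn with replacement. Fix positive constants $a,u_0,M$, a constant $\kappa\ge1$, and a nondecreasing function $w$ with $w(0+)=0$. Let $\mathcal P$ be the class of distributions on $\Psi$ that satisfy (C1) and the following condition.

(C2) We have $u_0\le g\le M$. The function $\phi(x)=f(x,g(x))$ satisfies $\inf\phi\ge a$ and $\sup\phi\le\kappa\inf\phi$, and
$$|f(x,g(x)-u)/\phi(x)-1|\le w(u)\qquad(x\in I,\ 0\le u\le u_0).$$

The frontiers in $\mathcal P$ may have kinks, flat pieces and arbitrary curvature.

**Theorem 2** *Let $4\le B\le\infty$ be fixed, and let $\delta$ be given by (2.5) with $p=1-e^{-1}$. Then*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\ \rho_n(\bar g,P)\le1-\delta.$$

**Remark 1** The theorems concern point estimation under squared error. They do not make naive bootstrap confidence intervals valid. Nor do they say that $\bar g$ is as good as the plug-in estimator at a fixed smooth frontier.

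**Remark 2** For finitely supported $\mu$, the proofs of (2.2) and of the first inequality in (2.3) use only one property of DEA. Its error is a nonnegative, nondecreasing, concave function of the smallest inefficiencies at the design points. These two inequalities therefore hold, for such $\mu$, also for the free disposal hull estimator of a frontier that is merely monotone.

### 2.2 Consistent corrections

Let $\mathcal U$ be the class of uniform distributions on $\Psi$ for which (C1) holds and $1\le g\le d+1$. Theorem 2 applies to $\mathcal U$ with $\kappa=1$. Let $\mathcal U_2$ be the subclass in which $g$ is twice continuously differentiable near $x_0$, with a negative definite Hessian at $x_0$. For such frontiers the usual rate of DEA is $n^{-2/(d+2)}$.

**Theorem 3** *Let $\check g(x_0)=\hat g(x_0)+C_n$, where $C_n$ is any statistic, possibly randomized. Suppose that for one $P\in\mathcal U_2$ and one $\beta>0$,*
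$$P\{n^{2/(d+2)}C_n\ge\beta\}\to1.\tag{2.6}$$
*Then $\sup_{Q\in\mathcal U_2}\rho_n(\check g,Q)\to\infty$.*

Condition (2.6) holds whenever the rescaled correction converges in probability to a positive constant. For $d=1$ this is true of the estimator of Gijbels, Mammen, Park and Simar (1999), by their Theorem 2. The supremum then runs only over distributions that satisfy their assumptions. Thus inconsistency is necessary for the conclusion of our Theorem 2, and better estimates of the curvature cannot remove the difficulty.

### 2.3 The largest gain that can be guaranteed

The gain (2.5) decreases like $1/d$. The next result shows that no other estimator does much better.

**Theorem 4** *Let $d\ge2$ and $x_0=(\frac12,\ldots,\frac12)$, and let $P_0\in\mathcal U_2$ have frontier $g_0(x)=1+\sum_j(x_j-x_j^2/2)$. If a sequence of estimators satisfies $\limsup_n\sup_{Q\in\mathcal U}\rho_n(\check g,Q)\le K$ for some $K\ge1$, then*
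$$\liminf_{n\to\infty}\rho_n(\check g,P_0)\ge1-C\sqrt K\,\frac{\log d}{d},$$
*where $C$ is an absolute constant.*

For $B=\infty$ and $\kappa=1$, (2.5) gives $\delta\ge0.095/(d+1)$. Theorems 2 and 4 therefore yield the following.

**Corollary 2** *For $d\ge2$ and $x_0=(\frac12,\ldots,\frac12)$,*
$$\frac{0.095}{d+1}\ \le\ 1-\inf_{\check g}\ \limsup_{n\to\infty}\ \sup_{Q\in\mathcal U}\rho_n(\check g,Q)\ \le\ C\,\frac{\log d}{d},$$
*where the infimum is over all sequences of estimators.*

Theorem 4 also gives the price of a larger gain. An estimator that asymptotically halves the mean squared error of DEA at $P_0$ has a worst-case relative risk of order at least $(d/\log d)^2$. We do not know whether the logarithm in Corollary 2 is needed.

## 3 Finite Sample Performance

Exact risks can be found when $g$ is constant and $\mu$ is a point mass below $x_0$. This is the endpoint problem, and it shows how much Theorem 1 gives away.

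Normalize so that $n\mu(I)=1$, and put $q=1-p$. The successive gaps $E_1,E_2,\ldots$ below the frontier are independent standard exponential variables, and $D=E_1$. The difference $D'-D$ is independent of $D$. It is zero with probability $p$, and otherwise exponential with mean $1/p$. For $B=\infty$ we have $T=\sum_{j\ge1}q^jE_{j+1}$. It follows that $E(DT)=q/p$ and
$$\frac{ET^2}{E(DT)}=\frac{2}{pB}+\Big(1-\frac1B\Big)\Big(\frac1p-\frac1{2-p}\Big).$$
So the first inequality in (2.3) is an equality here, and so is (2.2) when $B=1$. For every $B$, the constant in (2.2) is asymptotically sharp as $p\to0$.

Table 1: *Mean squared error of the naive bootstrap correction relative to DEA in the example.*

| $B$ | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|
| Exact | 1.339 | 1.002 | 0.890 | 0.834 | 0.666 |
| Bound from (2.2) | 1.339 | 1.109 | 1.032 | 0.993 | 0.878 |

Table 1 shows that Corollary 1 is false for $B\le2$. It also shows that the actual gain can be well above the guaranteed one.

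## 4 Proofs

### 4.1 Proof of Theorem 1

We record an observation as $(x,u)$, where $u=g(x)-y\ge0$ is its *depth*. The DEA error for a set $\xi$ of such pairs is
$$D(\xi)=\inf_\gamma\Big\{g(x_0)-\sum\gamma_jg(x_j)+\sum\gamma_ju_j\Big\},\tag{4.1}$$
with weights as in (1.1). By (C1), $g(x_0)\ge\sum\gamma_jg(x_j)$ for admissible weights. Hence $D(\xi)$ is a nonnegative, nondecreasing, concave function of the depths. It is at least the smallest depth, and it does not increase when points are added.

Let $D_t$ be the error after all depths are multiplied by $t$. Then $t\mapsto D_t$ is concave and
$$D\le D_t\le tD\qquad(t\ge1).\tag{4.2}$$
Moreover, $D_t$ has the law of the error in model (2.1) with $n/t$ in place of $n$. In particular $D'$ has the law of $D_{1/p}$. As $D_t$ is concave and tends to infinity with $t$, it is strictly increasing. Thus
$$0<\|D\|<\|D'\|\le\|D\|/p.\tag{4.3}$$

Let $D''$ be the error in a second resample. Put $q=1-p$ and $S=E\{D(D'-D)\}=E(DT)$. The heart of the proof is the pair of inequalities
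$$2S\ge\|D\|(\|D'\|-\|D\|),\tag{4.4}$$
$$E\{(D'-D)(D''-D)\}\le S/p.\tag{4.5}$$

*Reduction to a finite design.* Choose $\epsilon_0>0$ such that $A=\{x\in I\mid x\le x_0-\epsilon_0\mathbf 1\}$ has $\mu(A)>0$. Round every input coordinate up to a multiple of $1/k$, keep the depths, and call the resulting error $D^{(k)}$. For $k\ge1/\epsilon_0$, both $D$ and $D^{(k)}$ are at most $\max g-\min g$ plus the smallest depth observed over $A$. That depth is exponential.

Weights that are admissible after rounding are admissible before it. So uniform continuity of $g$ gives $\liminf D^{(k)}\ge D$. Conversely, take weights that are admissible before rounding, multiply them by $1-\epsilon$, and put weight $\epsilon$ on an observation over $A$. The new weights are admissible after rounding once $k\ge1/(\epsilon\epsilon_0)$. Letting $k\to\infty$ and then $\epsilon\to0$ gives $\limsup D^{(k)}\le D$.

Thus $D^{(k)}\to D$ in $L^2$, and the same holds for the resamples. It is therefore enough to prove (4.4) and (4.5) when $\mu$ has finite support and charges a point $x\le x_0$.

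In that case let $U_j,U'_j,U''_j$ be the smallest depths at the $j$th design point in the sample and in the two resamples. These triples are independent over $j$, and
$$D=F(U),\qquad D'=F(U'),\qquad D''=F(U'')$$
for a fixed nonnegative, nondecreasing, concave function $F$.

*Proof of (4.4).* Let $V_j$ be the smallest depth at the $j$th design point that the first resample omits. All the $U'_j$ and $V_j$ are independent and exponential, so $(U',V)$ has a log-concave density. Both $D=F(U'\wedge V)$ and $D'=F(U')$ are concave functions of $(U',V)$. Hence the conditions $D\ge|s|$ and $D'\ge|t|$ define a convex set in $(s,t,U',V)$. Marginals of log-concave functions are log-concave (Prékopa (1973)), so
$$G(s,t)=P(D\ge|s|,\ D'\ge|t|)$$
is an even log-concave function on $\mathbb R^2$. Its integral $4E(DD')$ is positive and finite.

Theorem 5 of Ball (1988) states that, for any such function,
$$N(v)=\Big(2\int_0^\infty tG(tv)\,dt\Big)^{-1/2}$$
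is a norm. For $0<\theta\le1$ we have $N(\theta,1)^{-2}=E\min(D/\theta,D')^2$. Also $N(0,1)=1/\|D'\|$, and $N(1,1)=1/\|D\|$ because $D\le D'$. Convexity of $N$ gives
$$E\min(D/\theta,D')^2\ge\Big(\frac{1-\theta}{\|D'\|}+\frac{\theta}{\|D\|}\Big)^{-2}.$$
Integrate over $\theta\in(0,1)$. The right side gives $\|D\|\|D'\|$. On the left, splitting the integral at $\theta=D/D'$ gives
$$\int_0^1\min(D/\theta,D')^2\,d\theta=2DD'-D^2.$$
Thus $2S+\|D\|^2\ge\|D\|\|D'\|$, which is (4.4).

*Proof of (4.5).* We compare the second resample with the stretched sample, and claim that
$$E\{F(U')F(U'')\}\le E\{F(U')F(U/p)\}.\tag{4.6}$$
Let $\lambda$ be the rate of the depths at the $j$th design point. Splitting the points according to the resamples that retain them, we get for $s,t\ge0$
$$P(U'_j>s,\ U''_j>t)=\exp[-\lambda\{pqs+pqt+p^2\max(s,t)\}],$$
$$P(U'_j>s,\ U_j/p>t)=\exp[-\lambda\{p\max(s,pt)+pqt\}].$$
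The two pairs have the same marginals. The first probability is at most the second, since $qs+p\max(s,t)\ge\max(s,pt)$. Writing nonnegative nondecreasing functions $h_1,h_2$ as integrals of indicators of their upper level sets, we obtain
$$E\{h_1(U'_j)h_2(U''_j)\}\le E\{h_1(U'_j)h_2(U_j/p)\}.$$
Now replace $U''_j$ by $U_j/p$ for one $j$ at a time, conditioning on all other design points. This proves (4.6).

Put $T_\infty=E(D'-D\mid\text{data})\ge0$ and $Z=F(U/p)-D$. The resamples are conditionally independent, and $Z$ is determined by the sample. So (4.6) reads
$$E(D+T_\infty)^2\le E\{(D+T_\infty)(D+Z)\},$$
that is,
$$S+ET_\infty^2\le E(DZ)+E(T_\infty Z).\tag{4.7}$$
Since $D+Z$ has the law of $D'$, the Cauchy–Schwarz inequality and (4.4) give
$$E(DZ)\le\|D\|(\|D'\|-\|D\|)\le2S.$$
By (4.2), $Z\le(q/p)D$, and so $E(T_\infty Z)\le(q/p)S$. Hence (4.7) yields $ET_\infty^2\le S/p$, which is (4.5).

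*Proof of (2.2) and (2.3).* Statement (2.3) follows from (4.3) and (4.4). The same two relations give
$$E(D'-D)^2=\|D'\|^2-\|D\|^2-2S\le2S\,\|D'\|/\|D\|\le2S/p.$$
Insert this and (4.5) in
$$ET^2=B^{-1}E(D'-D)^2+(1-B^{-1})E\{(D'-D)(D''-D)\}\tag{4.8}$$
to obtain (2.2).

*Proof of (2.4).* Put $s=\kappa/p$ and $L=p^{-1/(d+1)}$. Take the process (2.1) with $n/s$ in place of $n$, and contract it by the factor $1/L$ towards $(x_0,g(x_0))$. This divides the DEA error by $L$. By convexity, the contracted process lies in $\{x\in I,\ y\le g(x)\}$. Its intensity is at most $L^{d+1}(n/s)\sup\phi\le n\inf\phi$, so it can be completed to the process (2.1) by adding points. Therefore $\|D_s\|\ge L\|D\|$.

Let $z=D_{1/p}-D$ and $\nu=(s-1)/(p^{-1}-1)\ge1$. Concavity gives $D_s\le D+\nu z$. By (4.2), $0\le z\le(p^{-1}-1)D$. The ratio $(2D+\nu z)/(2D+z)$ is nondecreasing in $z$, and so it is at most $(s+1)/(p^{-1}+1)$. Hence
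$$D_s^2-D^2\le\nu z(2D+\nu z)\le\frac{s^2-1}{p^{-2}-1}\,(D_{1/p}^2-D^2).$$
Take expectations and put $\alpha=(1-p^2)/(\kappa^2-p^2)\in(0,1]$. We get
$$\|D'\|^2/\|D\|^2\ge1-\alpha+\alpha L^2\ge(1-\alpha+\alpha L)^2,$$
which is (2.4). ∎

### 4.2 Proof of Theorem 2

We couple the sample and two resamples with their counterparts in model (2.1), where $\mu(dx)=\phi(x)dx$. Fix $\epsilon\in(0,1/10)$, and choose $0<u_1\le u_0$ with $w(u_1)\le\epsilon/3$. Put $\theta=u_1/\{2(u_1+M)\}$, and divide $I$ into equal cubes of side at most $\theta\min_jx_{0j}/2$. The constants below do not depend on $P\in\mathcal P$.

Let $\Pi$ be a Poisson process of points $(x,u,s,v',v'')$ in $I\times[0,\infty)^2\times[0,1]^2$, with intensity $n\phi(x)$. Let $\Pi_t$ consist of the points with $s\le t$. Let $\Pi'_{t,r}$ consist of those with $s\le t$ and $v'\le r$, and define $\Pi''_{t,r}$ in the same way from $v''$. Then
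$$D_\circ=D(\Pi_1),\qquad D_\circ'=D(\Pi'_{1,p}),\qquad D_\circ''=D(\Pi''_{1,p})$$
are the errors of a Poisson sample and of two resamples.

Give each point with $f(x,g(x)-u)>0$ the arrival time $s\phi(x)/f(x,g(x)-u)$. The arrivals have rate $n$, and their positions $(x,g(x)-u)$ are i.i.d. with density $f$. Let $\eta$ be the first $n$ arrivals, and let $t_n$ be the time of the $n$th.

Let $K',K''$ be independent of each other and of $\Pi$, each distributed as the number of distinct values in $n$ draws with replacement from $n$ objects. Let $\eta'$ consist of the $K'$ points of $\eta$ with the smallest $v'$, and define $\eta''$ likewise. Apart from repetitions, $(\eta,\eta',\eta'')$ is an i.i.d. sample with two naive resamples. Denote their errors by $D,D',D''$.

Let $\mathcal E$ be the event on which:

(i) $|t_n-1|\le\epsilon/3$;

(ii) $\eta'$ contains every point of $\eta$ with $v'\le p-\epsilon$ and none with $v'>p+\epsilon$, and likewise for $\eta''$;

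(iii) over each small cube there is a point of $\Pi$ with $u<u_1/2$ and $s,v',v''\le1/2$.

We have $EK'/n\to p$. Chernoff bounds, and the bounded differences inequality for $K'$ and $K''$, show that $\mathcal E$ fails with probability $O(e^{-cn})$. On $\mathcal E$, after restriction to $u\le u_1$,
$$\Pi_{1-\epsilon}\subset\eta\subset\Pi_{1+\epsilon},\qquad \Pi'_{1-\epsilon,p-\epsilon}\subset\eta'\subset\Pi'_{1+\epsilon,p+\epsilon},\tag{4.9}$$
and likewise for $\eta''$. All these sets contain the points in (iii).

We next show that, on $\mathcal E$, the restriction to $u\le u_1$ does not change the error of any of these sets. The restricted set $\xi_1$ is finite and contains a point with $x\le x_0$. By linear programming duality there is a nondecreasing affine function $\ell$ that lies on or above every point of $\xi_1$ and has $\ell(x_0)=g(x_0)-D(\xi_1)\le M$. In particular $g-\ell\ge-M$ on the box $[0,x_0]$.

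Suppose that $(g-\ell)(x_1)\ge u_1$ for some $x_1\in I$. By concavity,
$$g-\ell\ge(1-\theta)u_1-\theta M=u_1/2$$
on the box $(1-\theta)x_1+\theta[0,x_0]$. This box contains one of the small cubes, and the point supplied by (iii) then lies strictly above $\ell$. This is a contradiction. Hence $g-\ell<u_1$ on $I$. All deeper points thus lie below $\ell$, and they cannot raise the DEA estimate.

By (4.9), on $\mathcal E$ both $D$ and $D_\circ$ lie between $D_-=D(\Pi_{1+\epsilon})$ and $D_+=D(\Pi_{1-\epsilon})$. From (4.2) we have $\|D_+\|\le\|D_-\|(1+\epsilon)/(1-\epsilon)$. Since $0\le D_-\le D_\circ\le D_+$,
$$E(D_+-D_-)^2\le ED_+^2-ED_-^2\le C\epsilon\|D_\circ\|^2$$
with an absolute constant $C$. The same argument applies to the resamples, because $\|D'_\circ\|\le\|D_\circ\|/p$.

The i.i.d. errors are at most $M$. The Poisson errors are at most $M$ plus an exponential variable with rate at least $npa\prod_jx_{0j}$. So the complement of $\mathcal E$ contributes $O(e^{-cn})$ to the second moments, for a new $c>0$. This is negligible relative to $\|D_\circ\|^2$. Indeed, $D_\circ$ is at least the smallest depth, and $\int\phi\le2/u_1$ because $f$ integrates to one, so $\|D_\circ\|\ge u_1/(2n)$. We conclude that, uniformly over $\mathcal P$,
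$$\|D-D_\circ\|+\|D'-D'_\circ\|+\|D''-D''_\circ\|\le(C\sqrt\epsilon+o(1))\|D_\circ\|.$$

Formula (4.8) holds in both models. So the mean squared error of $\bar g(x_0)$ is in both the same linear combination of second moments of the three errors. The two relative risks therefore differ by $O(\sqrt\epsilon)+o(1)$ for small $\epsilon$, uniformly over $\mathcal P$. Apply Corollary 1 and let $\epsilon\to0$. ∎

### 4.3 Proof of Theorem 3

Let $g$ be the frontier of $P$ and $\tau$ its tangent plane at $x_0$. By Taylor's formula, concavity and compactness,
$$c|x-x_0|^2\le\tau(x)-g(x)\le C|x-x_0|^2\qquad(x\in I).$$
In this proof $c$ and $C$ are positive constants that depend only on $P$ and $x_0$. Fix $H>0$, and put
$$h=Hn^{-2/(d+2)},\qquad g_n=(1-n^{-1})\min(g,\tau-h)+n^{-1}g.$$
The function $g_n$ satisfies (C1) and lies between $g-h$ and $g$. It differs from $g$ only within distance $C\sqrt h$ of $x_0$, and its Hessian near $x_0$ is $n^{-1}$ times that of $g$. Also $g(x_0)>1$, since a concave function with an interior minimum is constant. So the uniform distribution $Q_n$ under $g_n$ belongs to $\mathcal U_2$ for large $n$.

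The region between the two frontiers has $P$-probability at most $CH^{1+d/2}/n$. Hence the density of $Q_n^{\otimes n}$ with respect to $P^{\otimes n}$ is bounded in $n$, and (2.6) remains true under $Q_n$. Thus, under $Q_n$,
$$\liminf_n n^{2/(d+2)}\|C_n\|\ge\beta.\tag{4.10}$$

On a cube of side $c\sqrt h$ centred at $x_0$ we have $g_n\ge\tau-h$. Divide this cube into its $2^d$ orthants. If each holds an observation with $Y\ge\tau(X)-h-t$, then $x_0$ lies in the convex hull of their inputs, and
$$\hat g(x_0)\ge g(x_0)-h-t=g_n(x_0)-t-h/n.$$
So the DEA error under $Q_n$ satisfies
$$Q_n(D>t+h/n)\le2^d\exp(-cnh^{d/2}t)\qquad(0\le t\le1/2).$$
Since $D\le d+1$ and $nh^{d/2}=H^{d/2}n^{2/(d+2)}$, it follows that
$$\limsup_n n^{2/(d+2)}\|D\|\le CH^{-d/2}.\tag{4.11}$$

The error of $\check g$ is $C_n-D$. By (4.10), (4.11) and the triangle inequality,
$$\liminf_n\rho_n(\check g,Q_n)^{1/2}\ge\beta H^{d/2}/C-1.$$
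As $H$ is arbitrary, the theorem follows. ∎

### 4.4 Proof of Theorem 4

Let $\tau$ be the tangent plane of $g_0$ at $x_0$, so that $g_0(x)=\tau(x)-|x-x_0|^2/2$. Put $k=1+d/2$ and $D=g_0(x_0)-\hat g(x_0)$. For $t\le1/8$, the cap $\{y\ge\tau(x)-t\}$ has $P_0$-probability $A(t)=A_1t^k$, with $A_1$ depending only on $d$. The input of an observation in this cap has a density symmetric about $x_0$. If the convex hull of the inputs in the cap contains $x_0$, then $D\le t$.

By Wendel (1962), the convex hull of $m\ge1$ independent points from a symmetric density on $\mathbb R^d$ misses the centre with probability $P\{\mathrm{Bin}(m-1,\frac12)\le d-1\}$. This is at most $P\{\mathrm{Bin}(m,\frac12)\le d\}$, a bound that also covers $m=0$. Averaging over the number of observations in the cap and using Markov's inequality gives
$$P_0(D>t)\le P\{\mathrm{Bin}(n,A(t)/2)\le d\}\le2^d\exp\{-nA(t)/4\}.\tag{4.12}$$

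For large $n$, define $h$ by $nA(h)=1/d$ and put $t_0=(4d^2)^{1/k}h$. For $s\ge0$ with $t_0(1+s)\le1/8$, (4.12) yields
$$P_0\{D>t_0(1+s)\}\le2^de^{-d(1+ks)}\le e^{-ks}.$$
Also $D\le d+1$, and $P_0(D>1/8)$ is exponentially small in $n$. Hence $\|(D-t_0)_+\|\le2t_0/k$ for large $n$, and so
$$\|(D-h)_+\|\le\zeta h,\qquad \zeta=(4d^2)^{1/k}(1+2/k)-1\le C\,\frac{\log d}{d}.\tag{4.13}$$
In particular, the mean squared error of DEA under $P_0$ is at most $(1+\zeta)^2h^2$.

Let $P_1$ be the uniform distribution under $\min(g_0,\tau-h)$, which belongs to $\mathcal U$ for large $n$. A sample from $P_1$ is a sample from $P_0$ conditioned on the cap of depth $h$ being empty. This event has probability at least $1-1/d\ge1/2$. Under $P_1$ the DEA error is $D-h\ge0$, so by (4.13) its mean square is at most $2\zeta^2h^2$.

For large $n$ we have $\rho_n(\check g,P_1)\le2K$. Under $P_1$, therefore, $\check g(x_0)$ is within $2\sqrt K\zeta h$ of $g_0(x_0)-h$ in $L^2$. Restricting the risk under $P_0$ to the event that the cap is empty, we obtain
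$$E_{P_0}\{\check g(x_0)-g_0(x_0)\}^2\ge(1-1/d)\,h^2\,(1-2\sqrt K\zeta)_+^2.$$
Division by $(1+\zeta)^2h^2$ gives
$$\rho_n(\check g,P_0)\ge1-1/d-4\sqrt K\zeta-2\zeta,$$
and the theorem follows from (4.13). ∎
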